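# Sharp Gaussian Approximation of the Model-based Bootstrap for Every Trajectory of a Controlled Markov Chain

Claude

*Autonomous unpublished manuscript*

## Abstract

Su, Banerjee and Klabjan (2026) proved that the model-based bootstrap of the transition kernel of a finite controlled Markov chain (CMC) is asymptotically Gaussian, under conditions on return times, mixing, occupation frequencies and self-loops. We prove a finite-sample bound that needs none of these conditions. Take any trajectory with $d$ distinct transitions, each observed at least $m$ times. The standardized bootstrap estimator of the whole kernel is within $Cd/\sqrt m$ of a Gaussian vector in the $\ell^1$ Prokhorov distance, where $C$ is an absolute constant. The bound is sharp in both $d$ and $m$, and the requirement $m\gg d^2$ cannot be relaxed even for the chi-square statistic of one row. The proof combines Whittle's formula with a change of variables whose Jacobian cancels Whittle's spanning-tree factor. We also obtain the bootstrap limit under an arbitrary control policy, and consistency for a fixed number of long episodes. For history-dependent policies that mix and keep exploring, bootstrap intervals for value and $Q$-functions have coverage error $O(n^{-1/2}\log n)$.

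## 1 Introduction

In offline reinforcement learning (RL), the analyst rarely knows the policy that generated the data. A bootstrap guarantee that depends on the mixing properties of this policy is therefore hard to check. A limit theorem also does not say how much data a model of a given size needs. We show that the accuracy of the Gaussian approximation to the model-based bootstrap is controlled by two numbers that can be read off the data.

Let $\mathcal S$ and $\mathcal A$ be finite sets of states and actions, and let $\mathcal F_i=\sigma(X_0,A_0,\dots,X_i,A_i)$. The process $(X_i,A_i)_{i\ge0}$ is a CMC with kernel $M$ if
$$\mathbb P(X_{i+1}=t\mid\mathcal F_i)=M^{(A_i)}_{X_i,t}.$$
The actions may depend on time and on the whole past. The dataset $\mathcal D_n$ consists of $K$ trajectories of $T$ transitions each, with $n=KT$. Unless stated otherwise, $K=1$.

Let $N^{(a)}_{s,t}$ count the observed transitions $(s,a,t)$, and put
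$$N^{(a)}_s=\sum_tN^{(a)}_{s,t},\qquad N_s=\sum_aN^{(a)}_s,\qquad \hat M^{(a)}_{s,t}=\frac{N^{(a)}_{s,t}}{N^{(a)}_s},\qquad \hat\pi_b(a\mid s)=\frac{N^{(a)}_s}{N_s}.$$

**Model-based Bootstrap.** We study the procedure of Su et al. (2026). From each observed initial state it simulates $T$ transitions with kernel $\hat M$ and policy $\hat\pi_b$. It then computes the counts $N^*$ and the estimator $\hat M^*$ from the simulated data. A row not visited in the simulation keeps its value in $\hat M$, and a simulation stops at a state with no observed departure.

The two numbers are
$$d=\#\{(s,a,t):N^{(a)}_{s,t}>0\},\qquad m=\min\{N^{(a)}_{s,t}:N^{(a)}_{s,t}>0\}.$$
Our contributions are as follows.

- **A sharp bound for every trajectory.** Theorem 1 bounds the Gaussian approximation error by $Cd/\sqrt m$, with no assumption on how the data arose. Proposition 1 gives matching lower bounds. (See Section 3.2.)
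- **The bootstrap limit under any policy.** Proposition 2 allows state–action pairs to be visited at unrelated rates, or only finitely often. It implies Theorem 1 of Su et al. (2026). It also treats fixed $K>1$ with $T\to\infty$, which they left open. (See Section 3.2.)
- **A coverage rate.** Proposition 3 bounds the coverage error of confidence intervals (CIs) for offline policy evaluation (OPE) and optimal policy recovery (OPR) under history-dependent policies. (See Section 3.3.)

Section 2 discusses earlier work and Section 3 states the results. Section 4 shows that short episodes need care, and Section 5 lists limitations. The appendices contain the proofs.

## 2 Related Work

Simulation from a fitted transition matrix goes back to Kulperger and Prakasa Rao (1989) and Athreya and Fuh (1992). Datta and McCormick (1995) and Horowitz (2003) give higher-order results for a fixed Markov process under nonlattice or Cramér conditions. Recently, Bouzebda and Trevezas (2026) characterized bootstrap validity for stationary means of positive recurrent countable chains. Wang et al. (2026) proved consistency for finite-horizon policy values from independent episodes. All of these results are asymptotic and concern Markovian data.

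The closest work is Su et al. (2026), which builds on the central limit theorem (CLT) of Su et al. (2025). Its main theorem gives the conditional Gaussian limit of $\sqrt n(\hat M^*-\hat M)$, without a rate, under four conditions:

- **(R)** conditional expected return times grow sublinearly;
- **(M)** the weak $\bar\eta$-mixing coefficients are uniformly summable (see Appendix A);
- **(O)** expected visitation frequencies converge to positive limits $p_s^{(a)}$;
- **(L)** some self-loop has positive probability.

Explicit normal approximation bounds for Markov chains typically concern sums or martingales and involve a spectral gap (Kloeckner, 2017; Wu et al., 2026). Our bound concerns the full matrix of ratio estimators and involves no mixing parameter.

Several ingredients of our proof are known. The exact law of the transition counts is due to Whittle (1955). Keane and Rolles (2000) combine path counting with Stirling's formula for reinforced walks. Carter (2002) compares smoothed multinomial counts with Gaussians. Lemma 2 is a version of a change of variables of Sabot (2011), and Lemma 1 is an entrywise perturbation bound in the spirit of O'Cinneide (1993). The martingale argument for Proposition 3 adapts Bolthausen (1982). The new steps are a smoothing that works uniformly over all transition graphs, and a density comparison with sharp dependence on the dimension.

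**Open problems.** We answer two questions left by this literature. **(i)** Which of (R), (M), (O) and (L) does the Gaussian limit of the bootstrap need? **(ii)** How large is the approximation error in finite samples, and how does it grow with the size of the model?

## 3 Main Theoretical Results

For laws $\mu,\mu'$ on $\mathbb R^d$, define
$$\rho(\mu,\mu')=\inf\{r>0:\ \mathbb P(\|U-U'\|_1>r)\le r\text{ for some coupling }U\sim\mu,\ U'\sim\mu'\}.$$
This is the Prokhorov metric for the $\ell^1$ norm. It dominates the Euclidean Prokhorov metric and is at most the total variation distance.

### 3.1 Assumptions

Our results on the bootstrap law need no assumption on the policy. A comparison with the sampling law of $\hat M$ does need one, because adaptive sampling can make sample means non-Gaussian (Zhang et al., 2020). The following assumptions are used only for that comparison.

**Assumption 1 (Stable Counts).** For each $(s,a)$ there are constants $b_n(s,a)\to\infty$ such that $N_s^{(a)}/b_n(s,a)$ converges in probability to a finite, positive, possibly random limit.

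**Assumption 2 (Bounded Influence).** There is a constant $C_0$ such that $|\mathbb E[N_s^{(a)}\mid\mathcal F_i]-\mathbb E[N_s^{(a)}\mid\mathcal F_{i-1}]|\le C_0$ for all $(s,a)$ and all $1\le i\le n$.

**Assumption 3 (Uniform Exploration).** There are $L_0$ and $c_0>0$ such that, given any history, each pair $(s,a)$ is visited within the next $L_0$ steps with probability at least $c_0$.

Conditions (R), (M) and (O) together imply Assumption 1, and (M) alone implies Assumption 2. Appendix A verifies this and gives a sufficient condition for Assumption 3.

### 3.2 Bootstrap Distributional Approximation

For each observed transition, define the standardized error
$$\xi^*_{sat}=\sqrt{N_s^{(a)}}\;\frac{\hat M^{*(a)}_{s,t}-\hat M^{(a)}_{s,t}}{\sqrt{\hat M^{(a)}_{s,t}}}.$$
Let $\Gamma_{\hat M}$ be the centered Gaussian law on $\mathbb R^d$ with independent $(s,a)$-blocks. The covariance of a block is $I-uu^\top$, where $u_t=(\hat M^{(a)}_{s,t})^{1/2}$.

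**Theorem 1 (Gaussian Approximation for Every Trajectory).** *There is an absolute constant $C$ such that, for every finite sequence $\mathcal D_n=(X_0,A_0,\dots,A_{n-1},X_n)$,*
$$\rho\big(\mathrm{Law}(\xi^*\mid\mathcal D_n),\,\Gamma_{\hat M}\big)\le \frac{C\,d}{\sqrt m}.$$

The trajectory may be periodic, and its counts may have very different orders of magnitude.

Both laws live on a subspace on which $\Gamma_{\hat M}$ is standard Gaussian. Their probabilities therefore differ by $O(d/\sqrt m)$ uniformly over half-spaces and centered Euclidean balls. Over all convex sets they differ by $O(d^{5/4}/\sqrt m)$, since convex sets have Gaussian surface area $O(d^{1/4})$ (Ball, 1993).

The proof also gives the bound for the empirical transition matrix of any finite irreducible Markov chain, with stationary expected counts in place of observed counts; see (C.1).

*Proof sketch.* The full proof is in Appendix C and uses the lemmas of Appendix B.

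**Step 1 (Smoothing).** The bootstrap counts form an integer flow on the graph of observed transitions. We perturb this flow by $O(d)$ in $\ell^1$ to obtain a random circulation with a density.

**Step 2 (Cancellation).** By Whittle's formula, this density is approximately a product of multinomial terms times a sum over spanning trees. Passing from flows to transition probabilities divides it by the same sum.

**Step 3 (Gaussian comparison).** The remaining density is close to a Gaussian density in which each row has a fluctuating sample size. An orthogonality argument shows that these fluctuations cost only $O(d/\sqrt m)$.

**Step 4 (Balance of the data).** A path enters and leaves each state equally often, apart from its endpoints. The observed frequencies are therefore nearly stationary for the fitted chain, whatever policy produced them. ∎

The next result shows that Theorem 1 cannot be improved. Part (ii) shows that the threshold $m\asymp d^2$ is not caused by discreteness or by the choice of the $\ell^1$ norm.

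**Proposition 1 (Sharpness).** *The following hold with a single action.*

*(i) For every even $d\ge4$ and every $m\ge2$, some trajectory satisfies*
$$\rho\big(\mathrm{Law}(\xi^*\mid\mathcal D_n),\Gamma_{\hat M}\big)\ge c\min\{1,d/\sqrt m\},$$
*where $c>0$ is absolute.*

*(ii) Let $L,m\to\infty$ with $L/m\to0$ and $m/L^2\to0$. There are trajectories with $d=4L-1$ and smallest count $m$ for which this distance tends to $1$. For one row $\xi_0^*$ with $L$ entries, the Kolmogorov distance between the law of $\|\xi^*_0\|_2^2$ and $\chi^2_{L-1}$ is at least $1/2-o(1)$.*

If a policy abandons an action after finitely many uses, then $m$ stays bounded. The following limit theorem covers this case and allows several trajectories. Let $\mathcal P_\infty$ be the random set of pairs visited infinitely often. Let $\Lambda$ be block diagonal over $\mathcal P_\infty$, with blocks
$$\big(\mathbb 1\{t=t'\}M^{(a)}_{s,t}-M^{(a)}_{s,t}M^{(a)}_{s,t'}\big)_{t,t'}.$$

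**Proposition 2 (Arbitrary Policies).** *Fix $K\ge1$. Let $\mathcal D_n$ contain the first $T$ transitions of $K$ CMCs with kernel $M$ and arbitrary policies. Consider the event that some state is visited infinitely often by all $K$ trajectories, which is certain if $K=1$. Almost surely on this event, conditionally on $\mathcal D_n$ and as $T\to\infty$, we have $N_s^{*(a)}/N_s^{(a)}\to1$ in probability for $(s,a)\in\mathcal P_\infty$, and*
$$\Big(\sqrt{N_s^{(a)}}\,\big(\hat M^{*(a)}_{s,t}-\hat M^{(a)}_{s,t}\big)\Big)_{(s,a)\in\mathcal P_\infty,\,t\in\mathcal S}\xrightarrow{\ \mathrm d\ }\mathcal N(0,\Lambda).$$
*If the trajectories are independent and Assumption 1 holds, then $\big(\sqrt{N_s^{(a)}}(\hat M^{(a)}_{s,t}-M^{(a)}_{s,t})\big)$ has the same limit.*

Under (R), (M) and (O) we have $N_s^{(a)}/n\to p_s^{(a)}>0$ almost surely. Rescaling then gives Theorem 1 of Su et al. (2026), without (L). If each of $K$ independent trajectories satisfies those three conditions, Proposition 2 gives bootstrap consistency for fixed $K$ and $T\to\infty$.

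### 3.3 Applications to OPE and OPR

Fix a known reward function and a discount factor in $(0,1)$. For a stationary target policy $\pi$, each coordinate of $V_\pi$ and $Q_\pi$ is a smooth rational function of $M$. If the optimal action is unique in every state, the optimal policy is constant near $M$ (Su et al., 2026, Appendix D.2). In that case $V_\star$ and $Q_\star$ are also smooth near $M$.

We therefore consider a target $\phi(M)$, where $\phi$ is twice continuously differentiable near $M$. For a pair $z=(s,a)$, let $\phi_z'(t)=\partial\phi/\partial M^{(a)}_{s,t}$, evaluated at $M$. Let $v_z$ be the variance of $\phi'_z$ under $M^{(a)}_{s,\cdot}$. Write $q^*_\alpha$ for the $\alpha$-quantile of $\phi(\hat M^*)$ given $\mathcal D_n$.

**Proposition 3 (Coverage Error).** *Let $K=1$, let Assumptions 2 and 3 hold, and suppose that some $v_z>0$. For fixed $\alpha\in(0,1)$, the percentile and pivot CIs*
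$$[q^*_{\alpha/2},\,q^*_{1-\alpha/2}]\qquad\text{and}\qquad[2\phi(\hat M)-q^*_{1-\alpha/2},\,2\phi(\hat M)-q^*_{\alpha/2}]$$
*each contain $\phi(M)$ with probability $1-\alpha+O(n^{-1/2}\log n)$.*

The visitation frequencies need not converge. All three propositions are proved in Appendix D.

## 4 An Episodic Example

For fixed $T$ and $K\to\infty$, Su et al. (2026) join the episodes into one path by means of a reset action. Theorem 1 applies to the bootstrap of this joined path, for any reset mechanism. That bootstrap produces episodes of random length, and it is the one analyzed in the proof of their Proposition 1.

The algorithm they describe instead simulates exactly $T$ steps from each observed initial state. For that algorithm the conclusion can fail, as the following example shows.

Let $\mathcal S=\mathcal A=\{0,1\}$ and $T=2$. From either state, let the next state equal the action with probability $3/4$. Episodes start uniformly and independently, and play action $1$ followed by action $0$. The joined chain has independent states and periodic actions, so it satisfies (R), (M), (O) and (L). We have
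$$p_0^{(1)}=p_1^{(1)}=\tfrac14,\qquad p_0^{(0)}=\tfrac18,\qquad p_1^{(0)}=\tfrac38.$$
Hence $\hat\pi_b(1\mid0)\to2/3$ and $\hat\pi_b(1\mid1)\to2/5$.

In the limit, a simulated episode begins with action $1$ with probability $8/15$, so its second state is $0$ with probability $29/60$. State $0$ then has bootstrap frequency $\frac12(\frac12+\frac{29}{60})=\frac{59}{120}$, against $\frac{45}{120}$ in the data. By the martingale CLT, the limiting bootstrap variances in the rows of state $0$ are $45/59$ times the sampling variances. When the policy varies within episodes, one should therefore bootstrap the joined path.

## 5 Conclusion

The model-based bootstrap of a single trajectory is close to Gaussian once every observed transition has occurred much more than $d^2$ times. The worst-case error has order $d/\sqrt m$, whatever policy generated the data.

The results have three limitations. First, Theorem 1 is governed by the rarest observed transition, while Proposition 2 tolerates rare transitions but gives no rate. Second, Proposition 1 limits the Gaussian approximation only; the bootstrap may still track a non-Gaussian sampling law when $m\ll d^2$. Third, Proposition 3 adds an exploration assumption and has model-dependent constants, and we do not know whether its logarithm is needed.

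## References

- Athreya, K. B. and Fuh, C. D. (1992). Bootstrapping Markov chains: countable case. *J. Statist. Plann. Inference* 33.
- Ball, K. (1993). The reverse isoperimetric problem for Gaussian measure. *Discrete Comput. Geom.* 10.
- Billingsley, P. (1961). Statistical methods in Markov chains. *Ann. Math. Statist.* 32.
- Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. *Ann. Probab.* 10.
- Bouzebda, S. and Trevezas, S. (2026). Transition counts, stationary responses and the bootstrap for countable Markov chains. arXiv:2612.42987.
- Carter, A. V. (2002). Deficiency distance between multinomial and multivariate normal experiments. *Ann. Statist.* 30.
- Datta, S. and McCormick, W. P. (1995). Some continuous Edgeworth expansions for Markov chains with applications to bootstrap. *J. Multivariate Anal.* 52.
- Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application.* Academic Press.
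- Horowitz, J. L. (2003). Bootstrap methods for Markov processes. *Econometrica* 71.
- Keane, M. S. and Rolles, S. W. W. (2000). Edge-reinforced random walk on finite graphs. In *Infinite Dimensional Stochastic Analysis.*
- Kloeckner, B. (2017). Effective limit theorems for Markov chains with a spectral gap. arXiv:1703.09623.
- Kulperger, R. J. and Prakasa Rao, B. L. S. (1989). Bootstrapping a finite state Markov chain. *Sankhyā A* 51.
- O'Cinneide, C. A. (1993). Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.* 65.
- Sabot, C. (2011). Random walks in random Dirichlet environment are transient in dimension $d\ge3$. *Probab. Theory Related Fields* 151.
- Su, Z., Banerjee, I. and Klabjan, D. (2025). Central limit theorems for transition probabilities of controlled Markov chains. arXiv:2508.01517.
- Su, Z., Banerjee, I. and Klabjan, D. (2026). Model-based bootstrap of controlled Markov chains. arXiv:2605.12410.
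- Wang, W., Li, Y., Wu, X. and Jing, B. (2026). Model-based bootstrap for offline policy evaluation in tabular reinforcement learning. arXiv:2609.20389.
- Whittle, P. (1955). Some distribution and moment formulae for the Markov chain. *J. Roy. Statist. Soc. B* 17.
- Wu, W., Le, D., Kuchibhotla, A. K. and Rinaldo, A. (2026). Berry–Esseen bounds for multivariate martingale difference sequences in the Kolmogorov distance. arXiv:2605.03100.
- Zhang, K. W., Janson, L. and Murphy, S. A. (2020). Inference for batched bandits. *NeurIPS* 33.

## Appendix A. Sufficient Conditions for Assumptions 1–3

Under (R), (M) and (O), $N_s^{(a)}/n\to p_s^{(a)}>0$ almost surely (Su et al., 2025, Lemma 2). This gives Assumption 1.

Consider two histories up to time $i$ that differ only in $(X_i,A_i)$. The coefficient $\bar\eta_{i,j}$ is the largest total variation distance between the resulting conditional laws of $(X_j,A_j,\dots,X_n,A_n)$. Condition (M) states that $1+\sum_{i<j\le n}\bar\eta_{i,j}\le C_\Delta$ for all $1\le i\le n$. The conditional means of $N_s^{(a)}$ under two such histories thus differ by at most $C_\Delta$. Averaging over $(X_i,A_i)$ gives Assumption 2.

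Suppose that every state can be reached from every other under some choice of actions. Suppose also that each action always has conditional probability at least a fixed positive constant. Following a shortest path to $(s,a)$ then gives Assumption 3.

## Appendix B. Auxiliary Lemmas for Theorem 1

In Appendices B and C, the letter $C$ denotes absolute constants.

Let $P$ be an irreducible transition matrix on a finite set $V$. Let $E$ be its support and $D=|E|\ge|V|$. Let $E_s$ be the set of edges leaving $s$, and put $k_s=|E_s|-1$ and $k=\sum_sk_s=D-|V|$. When an edge $e$ and a vertex $s$ appear together, $s$ is the tail of $e$. For $f\in\mathbb R^E$, write
$$f_s=\sum_{e\in E_s}f_e,\qquad\langle f\rangle=\sum_ef_e,\qquad q_e(f)=f_e/f_s.$$
Let $\operatorname{div}f(s)$ be the outflow minus the inflow at $s$. A *circulation* is a vector with zero divergence.

The chain $(X_j)$ has kernel $P$ and starts at a vertex $o$. The vector $F(j)$ counts the edges used in its first $j$ steps.

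Let $\mathcal Q$ be the set of stochastic matrices with support $E$. Let $\tau_y(q)$ be the sum of $\prod_{e\in\mathsf t}q_e$ over all spanning trees $\mathsf t$ directed toward $y$, and let $\tau=\sum_y\tau_y$. We use three classical facts.

- **Tree theorem.** For $q\in\mathcal Q$, every cofactor in row $y$ of $I-q$ equals $\tau_y(q)$. The stationary law of $q$ is $\mu_y(q)=\tau_y(q)/\tau(q)$.
- **Whittle's formula** (Whittle, 1955; Billingsley, 1961, Theorem 2.1). If $f$ has positive integer entries and $\operatorname{div}f=\delta_o-\delta_y$, then
$$\mathbb P\big(F(\langle f\rangle)=f\big)=\tau_y(q(f))\prod_sf_s!\prod_e\frac{P_e^{f_e}}{f_e!}.\tag{B.1}$$
- **Integrality of network flows.** Every real circulation is within $1$, in each coordinate, of an integer circulation.

### B.1 Stationary Law of the Fitted Chain

**Lemma 1.** *Let a path of length $n$ have edge counts $N$, all at least $m\ge2$ on its edge set $E$. Then $P=q(N)$ is irreducible, and $|\log(n\mu_s(P)/N_s)|\le3D/m$ for all $s$.*

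*Proof.* The path crosses every cut of its vertex set. The numbers of crossings in the two directions differ by at most one, and one of them is at least $2$. Both are therefore positive, which gives irreducibility.

Add to $N$ a simple path from the last vertex to the first. The result $N'$ is a circulation, so $\mu_s(q(N'))=N'_s/\langle N'\rangle$. The ratios $N'_e/N_e$, $N'_s/N_s$ and $\langle N'\rangle/n$ all lie in $[1,e^{1/m}]$. In particular $|\log(q_e(N')/P_e)|\le1/m$. The tree theorem gives $|\log(\mu_s(q(N'))/\mu_s(P))|\le2D/m$, and the claim follows. ∎

### B.2 From Circulations to Transition Matrices

Let $\mathcal H$ be the affine space of circulations $g$ with $\langle g\rangle=n$. Let $\mathcal H_+$ be its subset with positive entries, and let $\mathcal H_0$ be the parallel linear space.

The linear map $\Psi f=((\operatorname{div}f(s))_{s\ne o},\langle f\rangle)$ is onto $\mathbb R^{|V|}$. Choose a linear map $\theta:\mathbb R^E\to\mathbb R^k$ with $|\det(\Psi,\theta)|=1$. Let $\lambda$ be Lebesgue measure in the coordinates $\theta$, on $\mathcal H$ or $\mathcal H_0$. On $\mathcal Q$, let $dq$ be Lebesgue measure after one entry of each row is dropped.

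**Lemma 2.** *The map $g\mapsto q(g)$ is a diffeomorphism from $\mathcal H_+$ onto $\mathcal Q$, with inverse $g_e=n\mu_s(q)q_e$. Moreover,*
$$\lambda(dg)=\tau(q)^{-1}\prod_sg_s^{k_s}\,dq.$$

*Proof.* A positive vector $g$ is a circulation exactly when $(g_s)$ is invariant for $q(g)$. This proves the first claim.

Parametrize $(0,\infty)^E$ by $f_e=r_sq_e$. The map $(r,q)\mapsto f$ has absolute Jacobian $\prod_sr_s^{k_s}$, and hence so does $(r,q)\mapsto(\Psi f,\theta f)$.

For fixed $q$, the map $r\mapsto\Psi f$ is linear. Its matrix is $I-q$ with column $o$ replaced by ones. Expanding along that column gives the determinant $\sum_y\tau_y(q)=\tau(q)$.

Thus $(\Psi f,q)\mapsto(\Psi f,\theta f)$ has absolute Jacobian $\prod_sr_s^{k_s}/\tau(q)$. This map preserves its first component, so its absolute Jacobian equals $|\det\partial\theta/\partial q|$ at fixed $\Psi f$. Take $\Psi f=(0,n)$. ∎

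### B.3 Smoothing the Counts

**Lemma 3.** *There are numbers $a_e\ge0$ with $\sum_ea_e=5D$, and a random element $G$ of $\mathcal H$ with $\|G-F(n)\|_1\le6D$, such that $G$ has $\lambda$-density*
$$g\mapsto\sum_{y\in V}\mathbb P\big(F(\langle f^y\rangle)=f^y\big).$$
*Here $f^y=f^y(g)\in\mathbb Z^E$ satisfies $\operatorname{div}f^y=\delta_o-\delta_y$ and $|f^y_e-g_e|\le a_e$.*

*Proof.* **Step 1 (A lattice).** Let $c$ be the indicator of a simple directed cycle, and let $\ell$ be its length. Let $\mathcal L$ be the lattice of integer circulations. Put $\Pi f=f-\langle f\rangle c/\ell$.

Since $\mathcal L\cap\mathbb Rc=\mathbb Zc$, we can extend $c$ to a basis $c,b_1,\dots,b_k$ of $\mathcal L$. The divergence maps $\mathbb Z^E$ onto $\mathbb Z^{V\setminus\{o\}}$ with kernel $\mathcal L$. Adding integer preimages of the unit vectors therefore gives a basis of $\mathbb Z^E$.

Replacing each $b_j$ by $\Pi b_j$ keeps the determinant of this basis equal to $\pm1$. In the coordinates $(\Psi,\theta)$, the resulting matrix is block triangular with diagonal blocks $I$, $\ell$ and $(\theta\Pi b_j)_j$. Hence $\Pi\mathcal L$ is a lattice in $\mathcal H_0$ of covolume $1/\ell$.

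**Step 2 (A small fundamental domain).** Round any $u\in\mathcal H_0$ to $f\in\mathcal L$ with $\|u-f\|_\infty\le1$. Then $|\langle f\rangle|\le D$, so $u-\Pi f$ lies in
$$\mathcal B=\{v\in\mathcal H_0:|v_e|\le1+Dc_e/\ell\text{ for all }e\}.$$
Enumerate the lattice. Move each point of a fundamental parallelepiped by the first lattice vector that takes it into $\mathcal B$. This gives a Borel fundamental domain $\mathcal U\subset\mathcal B$ with $\lambda(\mathcal U)=1/\ell$.

**Step 3 (The density).** Let $r^y$ be the indicator of a simple path from $y$ to $o$, with $r^o=0$. Take $J$ uniform on $\{0,\dots,\ell-1\}$ and $U$ uniform on $\mathcal U$, independent of each other and of the chain. Define
$$G=nc/\ell+\Pi\big(F(n+J)+r^{X_{n+J}}\big)+U.$$

Each $g\in\mathcal H$ can be written uniquely as $nc/\ell+b+u$ with $b\in\Pi\mathcal L$ and $u\in\mathcal U$. The preimage of $b$ in $\mathcal L$ is a coset of $\mathbb Zc$. For each $y$, there is thus exactly one $f^y$ such that $f^y+r^y$ lies in this coset and $n\le\langle f^y\rangle<n+\ell$. The factor $1/\ell$ from $J$ cancels the density $\ell$ of $U$, which gives the stated density.

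Finally,
$$f^y-g=\big(\langle f^y\rangle+\langle r^y\rangle-n\big)c/\ell-r^y-u.$$
So $|f_e^y-g_e|\le a_e:=3+2Dc_e/\ell$. Since $F(n+J)=f^{X_{n+J}}(G)$ and $J<D$, we get $\|G-F(n)\|_1\le6D$. ∎

### B.4 Fluctuations of the Stationary Law

Put
$$\nu_s=n\mu_s(P),\qquad\nu_e=\nu_sP_e,\qquad m_0=\min_e\nu_e,\qquad\varepsilon=D/\sqrt{m_0}.$$
Let $w\sim\Gamma_P$ be centered Gaussian with independent blocks $w_s=(w_e)_{e\in E_s}$ of covariance $I-\sqrt{P_s}\sqrt{P_s}^{\,\top}$. Then $Y_s=\|w_s\|_2^2-k_s$ is a centered $\chi^2_{k_s}$ variable. Define
$$z_e=w_e/\sqrt{\nu_e},\qquad q_e=P_e(1+z_e),\qquad\mathcal G=\Big\{\sum_e|z_e|\le\tfrac14\Big\}.$$
On $\mathcal G$ we have $q\in\mathcal Q$, and there we set $x_s=\mu_s(q)/\mu_s(P)$.

**Lemma 4.** *Let $\varepsilon\le1$. Then $\Gamma_P(\mathcal G^c)\le4\varepsilon$, and $9/16\le x_s\le16/9$ on $\mathcal G$. Moreover,*
$$\mathbb E\Big[\sum_sk_s(x_s-1)^2;\mathcal G\Big]\le C\varepsilon^2,\qquad\mathbb E\Big[\Big|\sum_s(x_s-1)Y_s\Big|;\mathcal G\Big]\le C\varepsilon.$$

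*Proof.* Since $\mathbb Ez_e^2\le1/m_0$, Markov's inequality gives the first claim.

Let $B_s=\tau_s(q)/\tau_s(P)$ and $B=\tau(q)/\tau(P)$, viewed as polynomials in $z$. Each is a convex combination of products $\prod_{e\in\mathsf t}(1+z_e)$ over directed spanning trees. On $\mathcal G$ these products lie in $[3/4,4/3]$, and $x_s=B_s/B$. This gives the bounds on $x_s$.

The edges of a directed tree have distinct tails, so their variables $z_e$ are independent and centered. Hence
$$\mathbb E\Big(\prod_{e\in\mathsf t}(1+z_e)-1-\sum_{e\in\mathsf t}z_e\Big)^2\le e^{D/m_0}-1-D/m_0\le(D/m_0)^2.$$
By Minkowski's inequality, we can write
$$B_s-B=\sum_{t\in V}l_{st}(w_t)+R_s,\qquad\|l_{st}(w_t)\|_{L^2}\le\frac2{\sqrt{m_0}},\qquad\|R_s\|_{L^2}\le\frac{2D}{m_0},$$
where each $l_{st}$ is linear. Independence of the blocks gives $\mathbb E(B_s-B)^2\le16D/m_0$. Since $x_s-1=(B_s-B)/B$ and $\sum_sk_s\le D$, the first moment bound follows.

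For the second bound, the denominator $B$ does not depend on $s$. It therefore suffices to bound $\mathbb E|\sum_s(B_s-B)Y_s|$. By Cauchy–Schwarz, $\sum_s\mathbb E|R_sY_s|\le C\varepsilon^2$.

The variables $l_{st}(w_t)Y_s$, indexed by $(s,t)$, are pairwise orthogonal. To see this, consider the product of the terms with indices $(s,t)\ne(s',t')$.

- If $t\ne t'$, the product changes sign under $w_t\mapsto-w_t$.
- If $t=t'$, one of $s,s'$ differs from $t$. The corresponding factor $Y$ is centered and independent of the other factors.

Since $\mathbb EY_s^4=12k_s(k_s+4)\le60k_s^2$, we conclude that
$$\mathbb E\Big(\sum_{s,t}l_{st}(w_t)Y_s\Big)^2\le\sum_{s,t}\|l_{st}(w_t)\|_{L^4}^2\|Y_s\|_{L^4}^2\le\sum_{s,t}\frac{Ck_s}{m_0}\le C\varepsilon^2.\qquad∎$$

## Appendix C. Proof of Theorem 1

Define $w_e(f)=\sqrt{\nu_e}\,(q_e(f)/P_e-1)$, with the value $0$ if $f_s=0$. Steps 1–3 prove that, for every irreducible $P$ and every initial state,
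$$\rho\big(\mathrm{Law}(w(F(n))),\Gamma_P\big)\le C\varepsilon=CD/\sqrt{m_0}.\tag{C.1}$$
Step 4 applies this to the bootstrap. The bound (C.1) is trivial if $k=0$ or $\varepsilon>1/10$, so we exclude these cases.

**Step 1: A lower bound on the density.** Take $G$ from Lemma 3. Let $h$ be the sub-probability density of $q(G)$ on the event $\{G\in\mathcal H_+\}$. Fix $w\in\mathcal G$, with associated $z$, $q$ and $x$, and put $g_e=n\mu_s(q)q_e$. Then $g_s=\nu_sx_s$ and $g_e\ge27m_0/64$.

Since $D\le m_0/100$, every $f$ with $\|f-g\|_1\le6D$ satisfies
$$f_e\ge m_0/3,\qquad|\log(q_e(f)/q_e)|\le CD/m_0.\tag{C.2}$$
In particular, (B.1) applies to each $f^y$. A spanning tree has fewer than $D$ edges, so $\tau_y(q(f^y))\ge e^{-C\varepsilon^2}\tau_y(q)$.

Stirling's bounds state that $1\le j!/(\sqrt{2\pi j}\,(j/e)^j)\le e^{1/(12j)}$ for $j\ge1$. They give
$$\prod_sf_s!\prod_e\frac{P_e^{f_e}}{f_e!}\ge\exp\Big(H(f)-\sum_e\frac1{12f_e}\Big),$$
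where
$$H(f)=-\sum_ef_e\log\frac{q_e(f)}{P_e}+\frac12\sum_s\log(2\pi f_s)-\frac12\sum_e\log(2\pi f_e).$$
The partial derivatives are
$$\partial_eH(f)=-\log\frac{q_e(f)}{P_e}+\frac1{2f_s}-\frac1{2f_e}.$$
By (C.2), $|\partial_eH|\le2|z_e|+CD/m_0$ on the segment from $g$ to $f^y$. Therefore
$$H(f^y)\ge H(g)-2\sum_ea_e|z_e|-C\varepsilon^2.$$

We now sum (B.1) over $y$ and apply Lemma 2. The sum $\sum_y\tau_y(q)$ cancels the factor $1/\tau(q)$ in the Jacobian, leaving
$$h(q)\ge\prod_sg_s^{k_s}\exp\Big(H(g)-2\sum_ea_e|z_e|-C\varepsilon^2\Big).\tag{C.3}$$

**Step 2: Comparison with the Gaussian density.** Under $\Gamma_P$, the rows of $q$ are independent with covariances $(\operatorname{diag}P_s-P_sP_s^\top)/\nu_s$. So $q$ has density
$$h_0(q)=\prod_s\Big(\frac{\nu_s}{2\pi}\Big)^{k_s/2}\prod_eP_e^{-1/2}\;e^{-\|w\|_2^2/2}.$$
Let $\kappa_s=\sum_{e\in E_s}\nu_e(1+z_e)\log(1+z_e)$. Substituting $g_e=\nu_sx_sq_e$ gives
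$$\prod_sg_s^{k_s}\,e^{H(g)}=\prod_s\Big(\frac{\nu_sx_s}{2\pi}\Big)^{k_s/2}\prod_eq_e^{-1/2}\;e^{-\sum_sx_s\kappa_s}.$$
Since $\sum_{e\in E_s}\nu_ez_e=0$ and $|z_e|\le1/4$, Taylor's formula yields
$$\big|\kappa_s-\tfrac12\|w_s\|_2^2\big|\le m_0^{-1/2}\sum_{e\in E_s}|w_e|^3.$$
We also have $\log(1+z_e)\le|z_e|$, and $\log x\ge(x-1)-(x-1)^2$ for $x\ge1/2$. Inserting these bounds in (C.3), we obtain on $\mathcal G$
$$\log\frac{h_0}{h}\le\frac12\Big|\sum_s(x_s-1)Y_s\Big|+\frac12\sum_sk_s(x_s-1)^2+\frac1{\sqrt{m_0}}\sum_e\Big(2|w_e|^3+(2a_e+1)|w_e|\Big)+C\varepsilon^2.$$

The right side is nonnegative. Its integral over $\mathcal G$ under $\Gamma_P$ is at most $C\varepsilon$, by Lemma 4 and because $\operatorname{Var}w_e\le1$ and $\sum_ea_e=5D$. Using $(1-u)_+\le(\log(1/u))_+$ and $\Gamma_P(\mathcal G^c)\le4\varepsilon$, we get
$$\int_{\mathcal G}\min(h,h_0)\,dq\ge1-C\varepsilon.\tag{C.4}$$

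**Step 3: Removing the smoothing.** By (C.4), we can couple $(F(n),G)$ with $Z\sim\Gamma_P$ so that $G\in\mathcal H_+$ and $w(G)=Z\in\mathcal G$ with probability at least $1-C\varepsilon$. On this event, $F(n)$ has positive entries by (C.2).

For positive vectors $f$ and $g$,
$$\sum_{e\in E_s}|q_e(f)-q_e(g)|\le\frac2{g_s}\sum_{e\in E_s}|f_e-g_e|.$$
Since $w_e(f)=\nu_s(q_e(f)-P_e)/\sqrt{\nu_e}$ and $\nu_s/G_s\le16/9$, it follows that
$$\|w(F(n))-Z\|_1\le\frac{32}{9\sqrt{m_0}}\|F(n)-G\|_1\le22\varepsilon.$$
This proves (C.1).

**Step 4: Application to the bootstrap.** We may assume $d/\sqrt m\le1/10$. Regard the data as the path
$$X_0\to(X_0,A_0)\to X_1\to\dots\to X_n$$
of length $2n$, on the graph whose vertices are the observed states and the observed pairs. Its edge counts $N_e$ are the positive numbers among $N_s^{(a)}$ and $N_{s,t}^{(a)}$. All are at least $m$, and there are $D\le2d$ edges.

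The matrix $P=q(N)$ has rows $\hat\pi_b(\cdot\mid s)$ at states and $\hat M^{(a)}_{s,\cdot}$ at pairs. The bootstrap is exactly $2n$ steps of this chain. By Lemma 1, $P$ is irreducible and, at every vertex $s$ of the graph,
$$\sigma_s^2:=N_s/\nu_s=N_e/\nu_e\in[e^{-6d/m},e^{6d/m}].$$
In particular $m_0\ge m/2$, so (C.1) holds with a bound $Cd/\sqrt m$.

The vector $\xi^*$ is obtained from $w(F(2n))$ by multiplying block $s$ by $\sigma_s$ and keeping the blocks at pairs. This map is $2$-Lipschitz in $\ell^1$. The image of $\Gamma_P$ has Kullback–Leibler divergence at most $Cd(d/m)^2$ from $\Gamma_{\hat M}$. By Pinsker's inequality, their total variation distance is at most $Cd^{3/2}/m\le Cd/\sqrt m$. The triangle inequality for $\rho$ completes the proof. ∎

## Appendix D. Proofs of Propositions

### D.1 Proof of Proposition 1

**(i)** Let $L=d/2$. Start at state $0$ and make each round trip $0\to i\to0$, for $1\le i\le L$, exactly $m$ times. The bootstrap leaves $0$ exactly $Lm$ times. The entries of row $0$ of $\xi^*$ therefore lie in $m^{-1/2}\mathbb Z$.

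Let $Z_1,\dots,Z_L$ be the corresponding Gaussian coordinates, and let $Y=\sum_i\operatorname{dist}(Z_i,m^{-1/2}\mathbb Z)$. Each $\sqrt mZ_i$ has variance $m(1-1/L)\ge1$. Hence $\mathbb EY\ge c'L/\sqrt m$ for an absolute $c'>0$. Since $Y\le L/\sqrt m$, we get
$$\mathbb P\big(Y>c'L/(2\sqrt m)\big)\ge c'/2.$$
Every coupling satisfies $\|\xi^*-Z\|_1\ge Y$, which proves the claim.

**(ii)** Take a hub $0$, leaves $1,\dots,L$, and further states $v_1,\dots,v_L$. Give count $m$ to each of the edges $0\to i$, $i\to v_1$, $v_j\to v_{j+1}$ and $v_{j+1}\to v_j$. Give count $N=Lm$ to $v_1\to0$. These counts are balanced, so an Euler circuit from $0$ realizes them. It has $d=4L-1$ and $n=(5L-2)m$.

The bootstrap return times to $0$ are independent copies of $\Theta=3+T_1+\dots+T_J$. Here $\mathbb P(J\ge j)=(L+1)^{-j}$, and the $T_j$ are independent return times to $v_1$ of simple random walk on the path $v_1,\dots,v_L$.

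For this walk, $\mathbb ET_1=2(L-1)$, and all expected hitting times of $v_1$ are at most $L^2$. The Markov property then gives $\mathbb ET_1^p\le p!\,L^{2(p-1)}\mathbb ET_1$. An excursion reaches $v_L$ with probability $1/(L-1)$ and then needs $(L-1)^2$ steps on average to return. So $\mathbb ET_1^2\ge(L-1)^3$. Consequently,
$$\mathbb E\Theta=n/N,\qquad\operatorname{Var}\Theta\asymp L^2,\qquad\mathbb E\Theta^3=O(L^4).$$

Let $N^*$ count the bootstrap departures from $0$, and put $x=N^*/N$. Then $N^*>r$ exactly when $\Theta_1+\dots+\Theta_r<n$. For $|u|\le1/2$ and $r=\lfloor N(1+u)\rfloor$, the classical Berry–Esseen theorem gives
$$\mathbb P(x>1+u)=\Phi\Big(\frac{(N-r)\,\mathbb E\Theta}{\sqrt{r\operatorname{Var}\Theta}}\Big)+O\big(\sqrt{L/m}\big).$$
Up to $o(1)$, the argument of $\Phi$ has order $-u\sqrt{m/L}$. Taking $u$ fixed shows that $x\to1$ in probability. Taking $u=\pm a/\sqrt L$, for any fixed $a$, gives the limit $1/2$ for both signs. Hence $\sqrt L\,|x-1|\to\infty$ in probability.

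The choice of leaves does not affect the return times. Given $N^*$, the leaf counts are therefore multinomial with equal probabilities. Their Pearson statistic $\chi^2$ has mean $L-1$ and variance at most $2(L-1)$. Moreover, $\|\xi_0^*\|_2^2=\chi^2/x$.

It follows that $\big|\|\xi_0^*\|_2-\sqrt L\big|\to\infty$ in probability. Under $\Gamma_{\hat M}$ this quantity is tight. Both assertions follow. ∎

### D.2 Proof of Proposition 2

The martingale strong law gives $\hat M^{(a)}_{s,t}\to M^{(a)}_{s,t}$ almost surely for $(s,a)\in\mathcal P_\infty$. Fix a data sequence in the stated event with this property. Constants may depend on the sequence, and expectations refer to the bootstrap.

Regard each triple $e=(s,a,t)$ as an edge from $s$ to $t$, with observed count $N_e$ and bootstrap count $F_e$. Let $V_\infty$ and $E_\infty$ be the states and edges used infinitely often. For each trajectory, the edges it uses infinitely often form a strongly connected graph. These graphs share a state, so $(V_\infty,E_\infty)$ is strongly connected.

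Take $T$ so large that the counts outside $E_\infty$ no longer change. The restriction of $N$ to $E_\infty$ has bounded divergence, and $m_\infty=\min_{e\in E_\infty}N_e\to\infty$.

**Step 1 (A deterministic bound).** Let $f$ be a vector on $E_\infty$ with $\|\operatorname{div}f\|_1\le b$. Suppose that $|f_e-N_ex_s|\le\eta N_e$ for some numbers $x_s\ge0$, $s\in V_\infty$. We claim that
$$\max x-\min x\le C\Big(\frac{b+\max x}{m_\infty}+\eta\Big).\tag{D.1}$$
Let $u>u'$ be consecutive values of $x$. Let $O$ and $I$ be the total observed counts of the edges of $E_\infty$ that leave and enter $\{s:x_s\ge u\}$. Then $O\ge m_\infty$ and $I\le O+C$. Summing $\operatorname{div}f$ over this set gives
$$b\ge(u-\eta)O-(u'+\eta)I\ge(u-u')O-Cu'-\eta(2O+C).$$
Dividing by $O$ and summing over consecutive values proves (D.1).

**Step 2 (Bootstrap law of large numbers).** For $s\in V_\infty$, let $x_s=F_s/N_s$ and $\bar x_s=\mathbb Ex_s$. Then $\mathbb EF_e=N_e\bar x_s$ for every edge leaving $s$. Let $R=\sum_{e\notin E_\infty}F_e$.

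The fitted rows outside $V_\infty$ no longer change, and $V_\infty$ can be reached from every observed state. Each stay outside $V_\infty$ therefore has bounded expected length. Such a stay begins at an initial state or after an edge that leaves $V_\infty$. Hence $\mathbb ER\le C(1+\max\bar x)$.

The restriction of $F$ to $E_\infty$ has divergence of $\ell^1$ norm at most $2K+2R$. Applying (D.1) to $\mathbb EF$ with $\eta=0$ gives
$$\max\bar x-\min\bar x\le C(1+\max\bar x)/m_\infty.$$
Also $\min\bar x\le1+o(1)$, because $\sum_{V_\infty}N_s\bar x_s\le n$ and $\sum_{V_\infty}N_s=n-O(1)$. Thus $\max\bar x$ and $\mathbb ER$ are bounded.

The difference $F_e-N_ex_s$ is a sum of martingale differences, with second moment at most $N_e\bar x_s$. So (D.1) applies to $F$ with $b=O_{\mathbb P}(1)$ and $\eta=O_{\mathbb P}(m_\infty^{-1/2})$. Together with $n-R\le\sum_{V_\infty}N_sx_s\le n$, this gives $x_s\to1$ in probability. Hence $F_e/N_e\to1$ on $E_\infty$, and $N_s^{*(a)}/N_s^{(a)}\to1$ on $\mathcal P_\infty$.

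**Step 3 (The two limits).** We use the martingale CLT (Hall and Heyde, 1980, Corollary 3.1 and the accompanying remarks). Suppose the increments of a martingale array tend to zero uniformly and its predictable variance converges in probability to $v$. If $v$ is constant, the sum converges to $\mathcal N(0,v)$. If $v$ is random and the filtrations are nested, the sum converges stably to the corresponding normal mixture.

Apply this to linear combinations of
$$\big(N^{*(a)}_{s,t}-\hat M^{(a)}_{s,t}N_s^{*(a)}\big)\big/\sqrt{N_s^{(a)}}.$$
Different $(s,a)$-blocks never change at the same step. By Step 2 and the convergence of $\hat M$, the predictable covariance converges to $\Lambda$. Multiplying by $N_s^{(a)}/N_s^{*(a)}\to1$ proves the bootstrap limit.

For the sampling limit, order the transitions by time and then by trajectory, so that the filtration does not depend on $T$. Apply the stable CLT to
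$$\big(N^{(a)}_{s,t}-M^{(a)}_{s,t}N_s^{(a)}\big)\big/\sqrt{b_n(s,a)}.$$
Each block of $\Lambda$ is multiplied by the corresponding limit in Assumption 1. Dividing by $\sqrt{N_s^{(a)}/b_n(s,a)}$ removes these factors. ∎

### D.3 Proof of Proposition 3

We condition on $(X_0,A_0)$, which takes finitely many values. Constants may depend on $M$, $\phi$, $\alpha$ and the constants in the assumptions.

Write $Z_i=(X_i,A_i)$. For $z=(s,a)$, let $N_z=N_s^{(a)}$ and $b_z=\mathbb EN_z$. Assumption 3 gives $b_z\asymp n$, so $\sigma^2:=\sum_zv_z/b_z\asymp1/n$. Define the martingale
$$W_i=\sum_{j<i}\frac{\phi'_{Z_j}(X_{j+1})-\mathbb E[\phi'_{Z_j}(X_{j+1})\mid\mathcal F_j]}{\sigma\,b_{Z_j}}.$$
Its increments are $O(n^{-1/2})$. Their conditional variances are $u_j=v_{Z_j}/(\sigma b_{Z_j})^2$.

**Step 1 (Normal approximation of $W_n$).** Let $\delta=\sup_x|\mathbb P(W_n\le x)-\Phi(x)|$. We show that $\delta=O(n^{-1/2}\log n)$.

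Define the expected remaining variance $t_i=\mathbb E[\sum_{j=i}^{n-1}u_j\mid\mathcal F_i]$. Then $t_0=1$, $t_n=0$ and $\mathbb E[t_{i+1}-t_i\mid\mathcal F_i]=-u_i$. Assumptions 2 and 3 give
$$|t_{i+1}-t_i|\le\frac Cn,\qquad\frac{c(n-i)-C}n\le t_i\le\frac{C(n-i)}n.$$
Let $\beta\ge1$ be a large constant, and put $h=\beta/\sqrt n$ and $s_i^2=(n-i)/n+h^2$. For all $t$ between $t_i$ and $t_{i+1}$, we have $t+h^2\asymp s_i^2$. The constants here and in the rest of this step do not depend on $\beta$.

Fix $x$ and let $\psi(t,w)=\Phi\big((x-w)/\sqrt{t+h^2}\big)$, so that $\partial_t\psi=\frac12\partial_w^2\psi$. Expand $\psi(t_{i+1},W_{i+1})-\psi(t_i,W_i)$ to first order in $t$ and second order in $w$. The main terms have conditional mean $-u_i\partial_t\psi+\frac12u_i\partial_w^2\psi=0$.

The remainder is bounded by $Cn^{-3/2}|\partial_w^3\psi|+Cn^{-2}|\partial_w^4\psi|$, maximized over intermediate points. Since $s_i\ge n^{-1/2}$, it is at most
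$$Cn^{-3/2}s_i^{-3}\big(1+|x-W_i|/s_i\big)^{-2}.\tag{D.2}$$

We have $\mathbb E[(W_n-W_i)^2\mid\mathcal F_i]=t_i\le Cs_i^2$. For every interval $I$ of length $s_i$, the conditional Chebyshev inequality therefore gives
$$\mathbb P(W_i\in I)\le2\,\mathbb P\big(\operatorname{dist}(W_n,I)\le Cs_i\big)\le C(s_i+\delta).$$
Partitioning the line into such intervals shows that (D.2) has mean at most $Cn^{-3/2}s_i^{-3}(s_i+\delta)$. Now $\sum_{i<n}s_i^{-2}\le Cn\log n$ and $\sum_{i<n}s_i^{-3}\le2n^{3/2}/\beta$. Summing over $i$ yields
$$|\mathbb E\psi(0,W_n)-\psi(1,0)|\le Cn^{-1/2}\log n+C\delta/\beta.$$

Here $\mathbb E\psi(0,W_n)=\mathbb P(W_n+h\zeta\le x)$ for an independent standard normal $\zeta$, and $|\psi(1,0)-\Phi(x)|\le Ch$. The smoothing inequality of Bolthausen (1982, Lemma 1) gives
$$\delta\le C\sup_x|\mathbb P(W_n+h\zeta\le x)-\Phi(x)|+Ch.$$
Hence $\delta\le Cn^{-1/2}(\log n+\beta)+C\delta/\beta$. Choosing $\beta\ge2C$ proves the claim.

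**Step 2 (The estimator).** Apply Azuma's inequality to the Doob martingale of $N_z$ and to the martingale $N^{(a)}_{s,t}-M^{(a)}_{s,t}N_z$. With probability $1-O(1/n)$, both $N_z-b_z$ and $N^{(a)}_{s,t}-M^{(a)}_{s,t}N_z$ are $O(\sqrt{n\log n})$ for all indices. Call this event $\mathcal E$.

On $\mathcal E$ and for large $n$, we have $\hat M-M=O(\sqrt{\log n/n})$ and $m\ge cn$. Taylor's formula, followed by replacing $N_z$ with $b_z$ in the denominators, gives
$$\frac{\phi(\hat M)-\phi(M)}\sigma=W_n+O(n^{-1/2}\log n).\tag{D.3}$$

**Step 3 (The bootstrap quantiles).** Fix data in $\mathcal E$. By Theorem 1 and Gaussian tail bounds, we can couple $\xi^*$ with $\zeta'\sim\Gamma_{\hat M}$ so that $\|\xi^*-\zeta'\|_1\le Cn^{-1/2}$ and $\|\zeta'\|_1\le C\sqrt{\log n}$, except with probability $O(n^{-1/2})$.

Outside this exceptional event, Taylor's formula shows that $(\phi(\hat M^*)-\phi(\hat M))/\sigma$ is within $O(n^{-1/2}\log n)$ of a linear function of $\zeta'$. That linear function has variance
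$$\sigma^{-2}\sum_z\hat v_z/N_z=1+O\big(\sqrt{\log n/n}\big),$$
where $\hat v_z$ is the variance of $\phi_z'$ under $\hat M^{(a)}_{s,\cdot}$. The bootstrap distribution function is therefore uniformly within $O(n^{-1/2}\log n)$ of $\Phi$. For fixed $p\in(0,1)$, and uniformly on $\mathcal E$, this gives
$$q_p^*=\phi(\hat M)+\sigma\big(\Phi^{-1}(p)+O(n^{-1/2}\log n)\big).$$

Combine this with (D.3). On $\mathcal E$, each CI covers $\phi(M)$ if $|W_n|\le\Phi^{-1}(1-\alpha/2)-Cn^{-1/2}\log n$. Each CI misses it if $|W_n|>\Phi^{-1}(1-\alpha/2)+Cn^{-1/2}\log n$. Step 1 completes the proof. ∎
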